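# Discrete elastoplastic torsion and total variation minimization are as hard as linear programming

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $K$ be a closed convex subset of a finite element space $V$ with mesh size $h$, and let $F$ be a convex functional. We ask how fast one can solve
$$\min_{v\in K}F(v).\tag{1}$$

Tai, Heimsund and Xu [THX01] bounded the rate of the parallel subspace correction method for a general $K$ by two constants of the space decomposition. They estimated these constants for obstacle constraints. In two dimensions their multigrid decomposition gives a contraction factor $1-|\log h|^{-O(1)}$ for all data, with almost linear work and polylogarithmic parallel time per step. Further estimates are in [Bad06, GK09], and sharp ones in [Par26]. A randomized solver of almost linear cost for obstacle constraints on graphs is given in [CPW21].

The other classical constraint in (1) is the bound $|\nabla v|\le1$ of elastoplastic torsion [GLT81]. A similar constraint occurs in the dual of total variation denoising [ROF92, Cha04]. There are many methods for these problems, see for example [CTWY15, BK26], but we know of no comparable convergence theorem. We show that such a theorem, for any method, would have drastic consequences.

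Our main result is that every dense system of $r$ linear inequalities in $r$ unknowns, with $l$-bit coefficients and accuracy $2^{-l}$, can be written into the load of the standard piecewise linear torsion problem. The domain is the unit square, the mesh is uniform, and $1/h=O(rl)$. For any given $k$, the load can be kept within $O(h)$ of one fixed function in the $C^k$ norm. The same reduction holds for isotropic total variation denoising of a bounded image. For either problem, with $N$ unknowns, it follows that:

* A solver using $N^\gamma$ operations, $\gamma\ge1$, up to a factor polynomial in $\log N$ and the number of digits, would solve dense linear programs in $r^{2\gamma}(l+\log r)^{O(1)}$ operations. An optimal multigrid method would thus solve them in time almost linear in the size of the matrix when $l=O(\log r)$.
* A solver whose parallel time is polynomial in $\log N$ and the number of digits exists if and only if every polynomial time problem can be decided in polylogarithmic space. This would imply PSPACE = EXP.

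These are worst case statements about the discrete problems. For smooth loads they concern errors far below the discretization error. For torsion with loads that are only bounded in the discrete $H^{-1}$ norm, the obstruction to parallel solvers already appears at energy norm error $h^\theta$, for every $\theta>0$.

The closest earlier results are those of Kyng and Zhang [KZ17] on linear systems with total variation matrices, and the reductions from linear programming in [PW15, DKZ22]. In those works the reduction chooses the underlying graph. Here the domain, the operator, the constraint and the shape of the mesh are fixed.

## The problems and some assumptions

Inequalities between vectors are understood componentwise. We put $h=1/n$ and $N=n^2$.

**Problem 1 (torsion).** Divide $\Omega=(0,1)^2$ into $n^2$ squares, and cut each along its diagonal of negative slope. Let $V$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$. Solve (1) with
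$$F(v)=\frac12\int_\Omega|\nabla v|^2-h^2\sum_{\text{nodes }a}f(a)v(a),\qquad K=\{v\in V:\ |\nabla v|\le1\}.$$

**Problem 2 (total variation).** For an $n\times n$ image $f$, minimize
$$\frac12\sum_a(v(a)-f(a))^2+\sum_a|\nabla v(a)|.$$
Here $\nabla v(a)=(v(a+e_1)-v(a),\,v(a+e_2)-v(a))$, a difference leaving the image is set to zero, and $|\cdot|$ is the Euclidean norm.

**Problem 3 (linear programming).** Let $Q\in\mathbb Z^{r\times r}$ and $\mu\in\mathbb Z^r$ have entries of modulus less than $2^l$. Given that $Q\xi\ge\mu$ has a solution with $|\xi|_\infty\le2^l$, find $\xi$ with $Q\xi\ge\mu-2^{-l}$.

Linear equations are a special case of Problem 3, and a linear objective is handled by bisection.

Problems 1 and 2 each have a unique minimizer $u$. A *solver* receives $n$, an integer $t$, and rational nodal data of at most $t$ bits. It returns the nodal values of $u$ with errors at most $2^{-t}$. Work is counted in bit operations.

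A solver is *parallel* if it is realized by uniform Boolean circuits of depth $(t+\log n)^{O(1)}$. The number of processors is not restricted. By [Bor77], this is equivalent to using $(t+\log n)^{O(1)}$ bits of working space. We write P and polyL for the classes of problems decidable in polynomial time and in polylogarithmic space. It is a standard conjecture that $\mathrm P\not\subset\mathrm{polyL}$. By padding, it follows from $\mathrm{PSPACE}\ne\mathrm{EXP}$.

Let $A\in\{-1,0,1\}^{s\times s}$ and let $b\ge1$ be an integer. We say that an instance of Problem 1 or 2 *encodes* $(A,b)$ if there is a linear map $X=(X_1,\dots,X_s)$ such that
$$AX(u)\ge-2^{-b},\tag{2}$$
$$X_1(u)\ge\tfrac12\quad\text{whenever some $x$ satisfies }Ax\ge0,\ x_1=1,\ |x|_\infty\le2^b.\tag{3}$$
We also require the encoding to be explicit. Each $X_q$ is the difference of two known nodal values times a known factor $2^{O(b+\log n)}$. Each nodal datum has $O(b+\log n)$ bits, and is computable in time $(b+\log n)^{O(1)}$ from its position and $O(1)$ entries of $A$.

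**Lemma 1** *From $(Q,\mu)$ one can read off a pair $(A,b)$, with $s=O(rl)$ and $b=O(l+\log r)$, that has the following properties. If $Q\xi\ge\mu$ has a solution with $|\xi|_\infty\le2^l$, the condition in (3) holds. Any $x$ with*
$$Ax\ge-2^{1-b},\qquad x_1\ge\tfrac14\tag{4}$$
*gives, by $r$ divisions, a vector $\xi$ with $Q\xi\ge\mu-2^{-l}$.*

**Proof.** Consider the homogeneous system $Q\xi-\mu\xi_0\ge0$. For $0\le q\le r$ and $0\le j<l$, introduce unknowns $\xi_{q,j},\xi'_{q,j}$ with
$$\xi'_{q,j}=\xi_{q,j},\qquad \xi_{q,j+1}=\xi_{q,j}+\xi'_{q,j}\quad(j<l-1).$$
Write each equation as two inequalities. Expand the coefficients of the system in binary and replace $2^j\xi_q$ by $\xi_{q,j}$. Take $\xi_{0,0}$ as the first unknown and pad with zeros. This defines $A$. A solution with $|\xi|_\infty\le2^l$ gives an $x$ with $Ax\ge0$, $x_1=1$ and $|x|_\infty\le2^{2l}$.

If $Ax\ge-\eta$, induction gives $|\xi_{q,j}-2^j\xi_{q,0}|\le2(2^j-1)\eta$. If also $\xi_{0,0}\ge1/4$, the numbers $\xi_{q,0}/\xi_{0,0}$ violate $Q\xi\ge\mu$ by at most $4(r+2)2^{l+1}\eta$. It suffices to take $b=2l+4+\lceil\log_2(r+2)\rceil$. ∎

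## Decomposition into local relations

We first replace $Ax\ge0$ by relations between neighbouring entries of an array $z(c,j)$. Its columns are $0\le c\le2s+1$ and its rows are $0\le j\le4s+8$. There are four kinds of relation:
$$\begin{array}{ll}
\text{link:}&z(c,j)=z(c+1,j),\\
\text{order:}&z(c,j)\ge z(c+1,j),\\
\text{hop at }(c,j):&z(c,j-1)=z(c,j+1),\\
\text{mean at }(c,j):&z(c,j-1)+z(c,j+1)=2z(c,j).
\end{array}$$

Let $A_1,\dots,A_s$ be the rows of $A$, let $A_0=0$, and let $A_p^\pm$ be the positive and negative parts of $A_p$. Define a zero-one matrix $(B_{cq})$, with $0\le q\le s+1$, by its rows
$$B_{2p}=(1,A_p^+,0),\qquad B_{2p+1}=(0,A_p^-,1),\qquad 0\le p\le s.$$
The *network* of $A$ consists of the following relations.

1. All neighbours in the rows $4q$, $0\le q\le s+2$, are linked. We call these rows *rails*. There is a hop at every $(c,4q)$ with $1\le q\le s+1$.
2. If $B_{cq}=1$, there are means at $(c,4q+1)$ and $(c,4q+3)$. If $B_{cq}=0$, there is a hop at $(c,4q+2)$.
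3. Columns $2p$ and $2p+1$ are linked in row $1$. In row $4s+7$ they are linked if $p=0$, and joined by an order if $p\ge1$.

The unknowns are carried by the rails. We set
$$x_q(z)=\tfrac12\big(z(0,4q+4)-z(0,4q)\big),\qquad x(z)=(x_1(z),\dots,x_s(z)).$$

**Lemma 2** *(a) If $z$ satisfies every relation of the network up to an error $\eta$, then $Ax(z)\ge-Cs^2\eta$.*

*(b) There is an integer solution $\bar z=O(s)$ of the network, independent of $A$, with $x(\bar z)=0$. It satisfies every order with equality, and its vertically adjacent entries are different.*

*(c) If $Ax\ge0$ and $|x|_\infty\le2^b$, the network has a solution $z^*$ with $x(z^*)=x$ and $|z^*|\le4s2^b$. For $\lambda>8s2^b$, the array $\lambda\bar z+z^*$ is nonincreasing along every row, and its vertical differences have the same signs as those of $\bar z$.*

**Proof.** (a) Each rail is constant up to $O(s\eta)$. Subtracting the two means, or using the hop, we get
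$$z(c,4q+3)-z(c,4q+1)=B_{cq}x_q(z)+O(s\eta).$$
Sum over $q$, using the hops across the rails and the link in row 1. This gives
$$z(2p,4s+7)-z(2p+1,4s+7)=x_0(z)-x_{s+1}(z)+A_px(z)+O(s^2\eta).\tag{5}$$
The link for $p=0$ shows that $x_0(z)-x_{s+1}(z)=O(s^2\eta)$. The orders then give the claim.

For (b) and (c), take any numbers $x_0,\dots,x_{s+1}$ and $a_0,\dots,a_s$. Put
$$r_q=2\sum_{i<q}x_i,\qquad m_{cq}=a_{\lfloor c/2\rfloor}+\sum_{i<q}B_{ci}x_i.$$
In column $c$, fill the rows $4q,\ 4q+1,\ 4q+2,\ 4q+3$ with
$$r_q,\qquad m_{cq},\qquad 2m_{cq}-r_q,\qquad m_{c,q+1}.\tag{6}$$
All relations hold, except possibly the links and orders in row $4s+7$. By (5), these also hold when $x_0=x_{s+1}$ and $Ax\ge0$.

For $\bar z$, take $x_0=x_{s+1}=1$, all other $x_q=0$, and $a_p=-2p-2$. Then $m_{cq}\le m_{c,q+1}<0\le r_q$. Hence consecutive entries of a column differ, and (b) follows.

The rows of $\bar z$ are nonincreasing. Horizontal neighbours are equal only on the rails, and between columns $2p$ and $2p+1$ in rows $1$, $2$ and $4s+7$.

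For $z^*$, take the given $x$ with $x_0=x_{s+1}=0$ and $a_p=0$. The bound on $z^*$ follows from (6). Across each pair of neighbours just listed, $z^*$ is nonincreasing. All other horizontal differences of $\bar z$, and all its vertical differences, have modulus at least one. This proves (c). ∎

## The torsion problem

**Theorem 1** *For each integer $k\ge0$ there are a piecewise polynomial $f_0\in C^k(\bar\Omega)$ and a constant $C_k$ with the following property. Every pair $(A,b)$ is encoded by an instance of Problem 1 with*
$$n\le C_k(s+b),\qquad \|f-f_0\|_{C^k(\bar\Omega)}\le C_kh.$$

The mechanism is as follows. Two triangles with a common horizontal edge have the same horizontal slope. If $|\nabla v|=1$ on both, their vertical slopes are equal or opposite. The first case gives a mean and the second gives a hop.

**Proof.** *Step 1: scaling.* Replace $v$ by the function $(i,j)\mapsto n\,v(ih,jh)$ on the mesh of size one. The constraint is unchanged, and $n^2F$ becomes
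$$\tfrac12|v|_1^2-\sum_a hf(a)v(a).\tag{7}$$
Here $|v|_1^2=(Lv,v)$ is the sum of the squared differences along horizontal and vertical edges, and $L$ is the five-point matrix. Each triangle has one horizontal and one vertical side. The differences along them are $\partial_1v$ and $\partial_2v$.

Put
$$Z=2^bn,\qquad \tau=Z^{-\kappa},\qquad \varepsilon=\tau^5,\qquad \delta=\tau^7.$$
We write $O^*(a)$ for a quantity of modulus at most $Z^Ca$, where $C$ is an absolute constant independent of $\kappa$. The integer $\kappa$ depends only on $k$. We take it so large that each $O^*(\tau)$ below is smaller than $2^{-b}h^{k+4}$.

After this choice, let $n$ be the first power of two above a sufficiently large multiple of $s+b$. In particular, $4s+10\le n/8$ and $2^{-n/8}\le\varepsilon$.

*Step 2: a background function.* Let $\nu=k+4$. Fix a piecewise polynomial $\phi\in C^\nu(\mathbb R)$, with rational coefficients and knots, such that
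$$\operatorname{supp}\phi\subset[\tfrac14,\tfrac34],\qquad|\phi'|\le1,\qquad|\phi|\le\frac1{\nu2^{\nu+1}},\qquad\phi(t)=t-\tfrac12\ \text{ near }\tfrac12.$$
To obtain it, take a compactly supported spline with the second and fourth properties and shrink its graph about $(\frac12,0)$. Define
$$u_0(t_1,t_2)=\phi(t_1)\Big(1-\big(4|t_2-\tfrac12|-1\big)_+^\nu\Big),\qquad f_0=-\Delta u_0.$$

We need a discrete version of $u_0$ that lies in $K$. Let $\sigma(m)=m$ for integers $m\ge1$, and $\sigma(m)=2^{m-1}$ for $m\le0$. Set
$$\rho_j=4h\,\sigma\big(|j-\tfrac n2|-\tfrac n4\big),\qquad d_j=\max(\varepsilon,\rho_j^\nu),$$
$$\Phi(i)=n\phi(ih),\qquad U(i,j)=\Phi(i)(1-d_j).$$
Then $U$ vanishes on the boundary, $0<\rho_j\le1$, and $|\rho_{j\pm1}-\rho_j|\le\min(4h,\rho_j)$. On a triangle whose horizontal side is in row $j$, it follows that
$$|\partial_1U|\le1-d_j,\qquad|\partial_2U|\le n\|\phi\|_\infty\,\nu(2\rho_j)^{\nu-1}4h\le\rho_j^{\nu-1}\le\sqrt{d_j}.$$
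Thus $U\in K$. Also $d_j=\varepsilon$ for $|j-n/2|\le n/8$.

The network will occupy the window
$$W=\{(\tfrac n2+i,\tfrac n2+j):\ 0\le i\le4s+3,\ 0\le j\le4s+8\}.$$
By the choice of $n$ we may assume that $\partial_1\Phi=1$ there. The two nodes of $W$ with $i=2c,\,2c+1$ in row $j$ form the *cell* $(c,j)$. We regard an array as a function on $W$ that is constant on cells.

For a function $w$ on $W$, define $\mathcal Ew\in V$ as follows. In rows that do not meet $W$ it equals $U$. In the other rows,
$$\mathcal Ew(i,j)=U(i,j)+\zeta(i)\,(\Phi+w-U)(i',j).$$
Here $\zeta(i)=\min(1,4ih,4-4ih)$, and $i'$ is the column of $W$ nearest to $i$. Thus $\mathcal Ew=\Phi+w$ on $W$.

Suppose that $w=O^*(\varepsilon)$. Then
$$|\nabla\mathcal Ew|\le1\quad\text{on each triangle whose horizontal side is not an edge of }W.\tag{8}$$
Indeed, if that side is at least two rows away from $W$, then $\mathcal Ew=U$ on the triangle. Otherwise $\partial_2\mathcal Ew=O^*(\varepsilon)$. Moreover $|\partial_1\mathcal Ew|\le1-\varepsilon$, because $\zeta$ varies only where $\Phi=0$. Since $(1-\varepsilon)^2+O^*(\varepsilon^2)\le1$, this proves (8).

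*Step 3: the load.* Put $\bar v=\mathcal E(\varepsilon\bar z)$. Let $E$ consist of the horizontal edges inside cells and those between linked cells. Let $\mathcal S$ consist of the two triangles on the inner edge of each cell that carries a hop or a mean.

For $T\in\mathcal S$ we have $\partial_2\bar v|_T=\varepsilon\beta_T$, where $\beta_T$ is a nonzero integer by Lemma 2(b). The upper and lower triangles $T^\pm$ of a cell satisfy
$$\beta_{T^+}=\beta_{T^-}\ \text{ at a mean},\qquad\beta_{T^+}=-\beta_{T^-}\ \text{ at a hop}.\tag{9}$$

For a horizontal edge $e$ of $W$, and for $T\in\mathcal S$ with horizontal side $e$, define the affine functionals
$$g_e(v)=1-\partial_1v|_e,\qquad\ell_T(v)=g_e(v)-\varepsilon\beta_T\,\partial_2v|_T+\tfrac12\varepsilon^2\beta_T^2.$$
The constraint $(1-g_e)^2+(\partial_2v)^2\le1$ implies $g_e\ge\frac12(\partial_2v)^2$. Hence
$$g_e(v)\ge0,\qquad\ell_T(v)\ge0\qquad\text{for }v\in K.\tag{10}$$

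For $v\in V$ write $y=(v-\bar v)/\delta$. Read $y$ as an array by taking the left node of each cell, and let $X(v)=x(y)$. Since $x(\bar z)=0$ and $\Phi$ does not depend on $j$, each $X_q(v)$ is a difference of two nodal values of $v$ divided by $2\delta$. These nodes are four edges apart, so $|X_q(v)|\le|y|_1$.

With $M=4Z^4$, set
$$J(v)=\tfrac12|v-\bar v|_1^2-M\delta^2X_1(v)+\tau^6\sum_{e\in E}g_e(v)+\tau\sum_{T\in\mathcal S}\ell_T(v).\tag{11}$$
Up to an additive constant, this has the form (7). It therefore defines the nodal values of $f$. They are explicit in the required sense, since only $\mathcal S$ depends on $A$, and it does so locally.

We have $hf=L\bar v+O^*(\tau)$ and $\bar v(i,j)=nu_0(ih,jh)+O(h^{\nu-1})$. At the interior nodes this gives
$$f=-\Delta_hu_0+O(h^{k+2}),$$
where $\Delta_h$ is the five-point difference quotient. Since $u_0\in C^{k+3}(\mathbb R^2)$, we have $\|\Delta_hu_0-\Delta u_0\|_{C^k(\bar\Omega)}=O(h)$. Interpolate the remainder by disjoint smooth bumps of width $h$. Their sum has $C^k$ norm $O(h^2)$. Thus $\|f-f_0\|_{C^k}\le C_kh$.

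*Step 4: a comparison function.* Let $Ax\ge0$ and $|x|_\infty\le2^b$. Take $z^*$ from Lemma 2(c), and put
$$w=\varepsilon\bar z+\delta z^*,\qquad v^0=\mathcal Ew.$$
The array $w$ solves the network and is nonincreasing along rows. For each horizontal edge $e$ of $W$, let
$$\gamma_e=\tfrac12\max_{T\supset e}(\partial_2v^0|_T)^2+\delta^2=O^*(\varepsilon^2).$$
At a node of $W$, let $\psi$ be the sum of the $\gamma_e$ to its left in the same row. Then $\psi=O^*(\varepsilon^2)$. Define $v^*=\mathcal E(w-\psi)$.

On a triangle whose horizontal side $e$ is in $W$, we have
$$0\le\partial_1v^*\le1-\gamma_e,\qquad\partial_2v^*=\partial_2v^0+O^*(\varepsilon^2).$$
Since $\varepsilon^3=\tau\delta^2$, it follows that
$$|\nabla v^*|^2\le(1-\gamma_e)^2+2\gamma_e-2\delta^2+O^*(\varepsilon^3)=1-2\delta^2+O^*(\varepsilon^3)\le1.$$
Together with (8), this shows that $v^*\in K$.

For $e\in E$ we have $g_e(v^*)=\gamma_e=O^*(\tau^{10})$. At a hop or a mean, $|\partial_2v^0|$ is the same on both triangles. Hence, for $T\in\mathcal S$,
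$$\ell_T(v^*)=\tfrac12(\partial_2v^0-\varepsilon\beta_T)^2+\delta^2+\varepsilon\beta_T\,\partial_2\psi=O^*(\delta^2).$$
The last two terms of (11) are therefore $O^*(\tau\delta^2)$.

Next, $|v^*-\bar v|\le5s2^b\delta$ at every node, so
$$\tfrac12|v^*-\bar v|_1^2\le100s^2Z^2\delta^2\le Z^4\delta^2.$$
Finally, $\psi$ vanishes in the first column of $W$, so $X(v^*)=x$. The minimizer $u$ thus satisfies
$$J(u)\le J(v^*)\le(2Z^4-Mx_1)\delta^2.\tag{12}$$
By (10), $J(u)\ge-M\delta^2X_1(u)$. For $x_1=1$ this gives $X_1(u)\ge1/2$, which is (3).

*Step 5: the minimizer almost solves the network.* Estimate (12) always holds with $x=0$. For $y=(u-\bar v)/\delta$ we have $\frac12|y|_1^2-MX_1(u)\ge-M^2/2$. The last two terms of $J(u)$ therefore add up to $O^*(\tau^{14})$. Their summands are nonnegative by (10), so
$$g_e(u)=O^*(\tau^8)\quad(e\in E),\qquad\ell_T(u)=O^*(\tau^{13})\quad(T\in\mathcal S).\tag{13}$$

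On an edge along which $\bar z$ is constant, $g_e(u)=-\delta\,\partial_1y$. Hence $\partial_1y=O^*(\tau)$ on $E$, and $\partial_1y\le0$ on the edge of every order. At a hop or a mean, (9) gives
$$\ell_{T^-}(u)-\ell_{T^+}(u)=\varepsilon\delta\,\beta_{T^+}\big(\partial_2y|_{T^+}\mp\partial_2y|_{T^-}\big),$$
with the minus sign at a mean and the plus sign at a hop. Since $\varepsilon\delta=\tau^{12}$ and $|\beta_{T^+}|\ge1$, the bracket is $O^*(\tau)$.

The array $y$ thus satisfies every relation of the network up to $O^*(\tau)$. Lemma 2(a) gives (2). ∎

## Total variation minimization

**Theorem 2** *Every pair $(A,b)$ is encoded by an instance of Problem 2 with $n\le Cs$ and $|f|\le7$.*

**Proof.** *Step 1: a planar network.* A *wire* carries one real number. A *gate* joins a lower, a middle and an upper wire. It requires their values $a,m,a'$ to satisfy $a\le a'$ and $a+a'=2m$.

Draw the rails as horizontal wires and the columns as vertical wires. Where $B_{cq}=1$, interrupt the column by two gates, one for each mean. Each of these gates receives a branch from the neighbouring rail, drawn on the outer side of the pair of columns $2p,2p+1$. Where $B_{cq}=0$, the column runs straight through. A link between two columns joins their ends. An order is a gate whose middle wire is used nowhere else.

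The only crossings are those of a column with a rail. We remove them by the real analogue of the usual crossover made of three exclusive-or gates, see [McC81]. Cut the column into wires $a,a'$ and the rail into wires $r,r'$. Put a new wire $m$ at the centre. In three of the four quadrants, place gates for
$$a+r=2m,\qquad a+r'=2m,\qquad a'+r=2m.$$
These equations force $a=a'$ and $r=r'$. If they hold up to $\eta$, the two equalities hold up to $2\eta$.

At the gates for means and crossings, the two outer wires have different values in $\bar z$. We declare the one with the smaller value to be the lower wire. By Lemma 2(c), the array $\lambda\bar z+z^*$ with $\lambda=9s2^b$ then gives wire values that satisfy all gates.

*Step 2: the pixels.* Call $T_a=\{a,a+e_1,a+e_2\}$ the *stencil* anchored at $a$. We realize a wire as the union of the stencils anchored on a connected set of lattice points. Stencils with adjacent anchors share a pixel.

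A gate is a single stencil. If its anchor is $(0,0)$, its three wires start along the anchors
$$(t,0),\qquad(-t,1),\qquad(0,-t),\qquad t=1,2,\dots$$
These wires are disjoint, and each contains one pixel of the gate. Any of them may play any of the three roles. The only other stencils that meet two of them are anchored at $(0,1)$, $(-1,0)$ and $(1,-1)$. They contain the unused pixels $(0,2)$, $(-1,0)$ and $(2,-1)$, respectively.

The drawing of Step 1 is an $O(s)\times O(s)$ arrangement of planar pieces of finitely many kinds. Redraw each kind once, with axis-parallel wires, on a sufficiently large square of pixels. Keep different wires well apart except at gates, and keep them away from the boundary of the image. This gives $n\le Cs$. If $S$ is the union of the wires, every stencil contained in $S$ either lies in one wire or is a gate.

*Step 3: the image.* Let $\bar v=0$ on $S$. Off $S$, let $\bar v$ take the values 1 and 2 in a checkerboard pattern. Define a vector $p_T$ for each stencil $T$:

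* If $T$ lies in a wire, $p_T=0$. The same choice is made at the corner where $\nabla$ vanishes identically.
* If $T$ is a gate, $p_T=\nabla\omega/|\nabla\omega|$, where $\omega=-1,0,1$ on its lower, middle and upper pixel.
* In all other cases $|\nabla\bar v|\ge1$, and $p_T=\nabla\bar v/|\nabla\bar v|$.

Put $\ell_T(v)=|\nabla v|-p_T\cdot\nabla v\ge0$, evaluated on $T$. Then $\ell_T(\bar v)=0$. For $T\subset S$ we have $\ell_T(\bar v+\delta y)=\delta\ell_T(y)$. This vanishes exactly when $y$ is constant on the wire stencil or satisfies the gate. For the other stencils, the inequality $|a+a'|\le|a|+a\cdot a'/|a|+|a'|^2/(2|a|)$ gives
$$\ell_T(\bar v+\delta y)\le\tfrac12\delta^2|\nabla y|^2.\tag{14}$$

As before, let $Z=2^bn$, let $\delta$ be a sufficiently high negative power of $Z$, and write $y=(v-\bar v)/\delta$. Define $X(v)=x(y)$ using one pixel on each rail. With the Euclidean norm $\|\cdot\|$, we have $|X_1(v)|\le\|y\|$. Consider
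$$J(v)=\tfrac12\|v-\bar v\|^2-M\delta^2X_1(v)+\sum_T\ell_T(v),$$
where $M=O^*(1)$ is fixed below. Up to a constant, this is the functional of Problem 2 for an image $f=\bar v+\nabla^{\mathsf T}p+O(M\delta)$. Its modulus is at most $2+(2+\sqrt2)+O(M\delta)<6$.

*Step 4: the estimates.* Suppose the condition in (3) holds. Let $y^*$ take the wire values of Step 1 on $S$ and vanish elsewhere. By (14),
$$J(\bar v+\delta y^*)\le\delta^2(Z^{C'}-M)$$
for an absolute constant $C'$. Choose $M=4Z^{C'}$. Then $X_1(u)\ge3/4$.

In every case $J(u)\le J(\bar v)=0$. For $y=(u-\bar v)/\delta$ this gives $\|y\|\le2M$ and $\sum_T\ell_T(u)\le M^2\delta^2/2$. Hence $\ell_T(y)=O^*(\delta)$ for $T\subset S$. So $y$ is constant on each wire up to $O^*(\delta)$. At a gate,
$$\big|\nabla y-|\nabla y|\,p_T\big|^2=2|\nabla y|\,\ell_T(y)=O^*(\delta).$$
All gates, and therefore all relations of the network, hold up to $O^*(\sqrt\delta)$. Lemma 2(a) gives $AX(u)\ge-2^{-b-1}$.

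The vectors $p_T$ belong to a fixed finite set with algebraic entries. The map $f\mapsto u$ is a proximal map, hence nonexpansive. We may therefore round $f$ to $O(b+\log n)$ bits and retain (2) and (3). ∎

## Consequences for the rate of convergence

**Theorem 3** *Fix $k$. Consider either Problem 1 restricted to loads with $\|f-f_0\|_{C^k}\le C_kh$, or Problem 2 restricted to images with $|f|\le7$.*

*(a) If it has a solver with work $N^\gamma(t+\log N)^{O(1)}$, $\gamma\ge1$, then Problem 3 can be solved with work $r^{2\gamma}(l+\log r)^{O(1)}$.*

*(b) It has a parallel solver if and only if $\mathrm P\subset\mathrm{polyL}$.*

**Proof.** Apply Lemma 1 and then Theorem 1 or 2, so that $n=O(rl)$. Run the solver with $t=O(b+\log n)$ so large that the computed vector $\tilde X$ satisfies
$$|\tilde X-X(u)|_\infty\le2^{-b}/(4s).\tag{15}$$
By (2), $A\tilde X\ge-2^{1-b}$. Lemma 1 and (3) now give two implications:
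$$\begin{array}{l}
Q\xi\ge\mu\text{ is solvable with }|\xi|_\infty\le2^l\ \Longrightarrow\ \tilde X_1\ge\frac14,\\[2pt]
\tilde X_1\ge\frac14\ \Longrightarrow\ \tilde X\text{ yields a solution of }Q\xi\ge\mu-2^{-l}.
\end{array}\tag{16}$$
This proves (a).

For (b), the classical reduction from circuits to linear programs [DLR79] is not enough, since errors may double at each gate. We use instead a theorem of Fortnow and Lund [FL93]. *Every language in P has a public-coin interactive proof whose verifier, on words of length $m$, runs in time $D=m^{O(1)}$ and space $O(\log^2m)$.* The best prover is accepted with probability at least $2/3$ on words in the language, and at most $1/3$ on other words.

The configurations of the verifier, including a step counter, form an acyclic graph with $2^{O(\log^2m)}$ vertices and depth at most $D$. Each nonfinal configuration $\omega$ has two successors $\omega',\omega''$, possibly equal. Either a fair coin or the prover chooses between them. Since the coins are public, the best acceptance probability at $\omega$ is the mean or the maximum of those at its successors. We form the usual linear program of such a game, see [Con89]:
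$$\begin{array}{ll}
2\xi_\omega\ge\xi_{\omega'}+\xi_{\omega''}&\text{at a coin toss},\\
\xi_\omega\ge\xi_{\omega'},\quad\xi_\omega\ge\xi_{\omega''}&\text{at a move of the prover},\\
\xi_\omega\ge1&\text{at an accepting configuration},\\
\xi_\omega\ge0&\text{at a rejecting configuration},\\
3\xi_{\rm start}\le1.&
\end{array}$$
Choose $l=O(\log m)$ with $2^l\ge4(D+2)$.

If the word is not in the language, the best acceptance probabilities solve this system in $[0,1]$. Suppose the word is in the language, and that $\xi$ satisfies the system up to $2^{-l}$. Backward induction gives
$$\xi_{\rm start}\ge\tfrac23-(D+1)2^{-l}>\tfrac13+2^{-l},$$
which contradicts the last inequality.

By (16), the word is therefore in the language exactly when $\tilde X_1<1/4$. Here $t$ and $\log n$ are $O(\log^2m)$, and each bit of the data can be recomputed in polylogarithmic space when it is needed. A parallel solver thus decides the language in polylogarithmic space.

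Conversely, both problems are explicit strongly convex programs. The ellipsoid method solves them to $t$ digits in time polynomial in $n$ and $t$ [GLS88]. If $\mathrm P\subset\mathrm{polyL}$, each output bit is computable in polylogarithmic space. This gives a parallel solver. ∎

**Corollary 1** *Suppose an iterative method for Problem 1, with the loads of Theorem 3, produces for each $t$ iterates $u^j\in K$ with*
$$F(u^j)-F(u)\le n^C\big(1-(\log n)^{-C}\big)^j+2^{-t}.\tag{17}$$
*The last term allows for rounding. If the setup and each step have uniform circuits of depth $(t+\log n)^{O(1)}$, then $\mathrm P\subset\mathrm{polyL}$. If they need work $N(t+\log n)^{O(1)}$, then Problem 3 can be solved with work $r^2(l+\log r)^{O(1)}$.*

**Proof.** For $v\in K$ we have $\|v-u\|_\infty^2\le n\|\nabla(v-u)\|_{L^2}^2\le2n(F(v)-F(u))$. Use (17) with $2t+O(\log n)$ in place of $t$. Then $(t+\log n)^{O(1)}$ steps form a solver, and Theorem 3 applies. ∎

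In particular, the corollary covers every space decomposition for which the bound of [THX01, Theorem 1] has the form (17) and the subspace problems can be solved at the stated cost.

With rougher loads, high accuracy is not needed.

**Theorem 4** *Let $\theta>0$. Consider Problem 1 for data of $O(\log n)$ bits satisfying*
$$\Big|h^2\sum_af(a)v(a)\Big|\le3\|\nabla v\|_{L^2}\qquad\text{for all }v\in V.$$
*If uniform circuits of depth $(\log n)^{O(1)}$ compute $v\in V$ with $\|\nabla(v-u)\|_{L^2}\le h^\theta$, then $\mathrm P\subset\mathrm{polyL}$.*

**Proof.** Take the construction of Theorem 1 on a mesh of side $n$, and tile a mesh of side $Hn$ with $H^2$ copies of it. In the scaled variables, extend $\bar v$ periodically and sum the last three terms of (11) over all tiles.

Since $|\nabla\bar v|\le2$, the first term of (11) contributes at most $2Hn|v|_1$ to the load functional. The other terms are combinations of edge differences with coefficients $O^*(\tau)$, and contribute at most $H|v|_1$. Scaling back gives the stated bound on $f$.

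The periodic extension of $v^*$ is feasible. Hence (12) holds with its right side multiplied by $H^2$. Let $\bar X$ be the average of $X$ over the tiles. Then (3) follows for $\bar X$ as before.

The sum over the tiles of $X_1(u)^2$ is at most $|y|_1^2$. The argument for (13) therefore bounds the tile averages of $g_e(u)$ and $\ell_T(u)$. These functionals are affine, so Step 5 applies to the average of $y$ over the windows. This gives (2) for $\bar X$.

By the Cauchy–Schwarz inequality,
$$|\bar X_q(v)-\bar X_q(u)|\le\frac{|v-u|_1}{\delta H}=\frac n\delta\,\|\nabla(v-u)\|_{L^2(\Omega)}.$$
The mesh size is now $h=1/(Hn)$. For a suitable $H=Z^{O(1+1/\theta)}$, an error $h^\theta$ thus gives (15). In the proof of Theorem 3(b) we still have $\log(Hn)=O(\log^2m)$, and the conclusion follows. ∎

## Some remarks

Theorems 1 and 2 are unconditional. Theorems 3 and 4 exclude fast solvers only under hypotheses on general computation. The equivalence in Theorem 3(b) shows that the hypothesis there cannot be avoided.

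To our knowledge, no method for Problem 3, even for linear equations, has a smaller exponent than the matrix multiplication exponent $\omega$; see [CLS21] for linear programs. A torsion solver with $\gamma<\omega/2$ would give one. For comparison, $\omega/2$ is the exponent of a single nested dissection factorization on the same mesh [LRT79].

The load $f_0$ is degenerate: its elastic solution $u_0$ is exactly at yield on an open set. The estimates of [THX01] for obstacle constraints need no nondegeneracy assumption, and it is this uniformity that we rule out for gradient constraints under the hypotheses above. We make no claim about constant loads, about other discretizations, or about reaching only the discretization error for smooth data.
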